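# Unique matrix completion on unions of staircases: a local obstruction, sharp in general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generic rank-$r$ matrices observed on $r$ disjoint monotone lattice walks (staircases) and on two corner triangles. Two turns *face* each other if a down-then-right turn lies strictly north-east of a right-then-down turn. If no two turns face each other, the matrix can be completed one minor at a time. If two turns face each other and their rectangle contains no other turn, then an open set of real matrices has several real completions, so no algorithm can recover them. When no row or column contains turns of two different walks, these two cases are exhaustive, which characterizes unique completability in every rank. For fixed $r\ge2$, only an exponentially small fraction of the square staircase patterns is uniquely completable, and some have exponentially many real completions.

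## 1 Introduction

Let $X_0$ be a real $m\times n$ matrix of rank $r$, observed on a set $\Omega\subset[m]\times[n]$. A *completion* of $X_0$ is a real matrix of rank at most $r$ that agrees with $X_0$ on $\Omega$. The pattern $\Omega$ is *uniquely completable* if a generic $X_0$ has no other completion. We view $\Omega$ both as a set of lattice points and as the edge set of a bipartite graph on the rows and columns.

Known guarantees are of two kinds, discussed in Sections 3.1 and 3.2.

- Random or expander-based sampling is combined with an incoherence assumption on $X_0$ [7, 8].
- Deterministic conditions are imposed on $\Omega$ alone [1–6].

This paper belongs to the second group. It concerns patterns made of lattice walks.

## 2 Main contributions

Cosse [1] studies unions of $r$ staircases in rank $r$. Under "nested steps" and "connection" conditions on the walks, he fills in the matrix one minor at a time and deduces recovery through the sum-of-squares hierarchy. One may ask how far such conditions can be relaxed, and whether a stronger algorithm could do without them. Nicklasson and Tsakiris [3] raise the same issue for the determinantal matroid. They show that $r$ disjoint staircases always leave finitely many completions, and ask when the completion is unique.

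We answer these questions in every rank for walks in general position (Theorem 1). A single configuration of two turns decides the matter. When it is absent, propagation through minors succeeds, and when it is present, the data do not determine the matrix. The obstruction is local and also applies outside general position. Section 2.1.5 draws quantitative consequences, and Section 2.1.6 describes the case that remains undecided.

### 2.1 Main results

#### 2.1.1 Mathematical preliminaries

Rows are numbered downwards. The steps *down* and *right* are $D=(1,0)$ and $R=(0,1)$.

**Definition 1 (staircase pattern).** Let $m,n\ge r$. Let $\omega_1,\dots,\omega_r$ be disjoint walks with steps $D$ and $R$, where $\omega_k$ goes from $(k,r+1-k)$ to $(m-r+k,\,n+1-k)$. The *staircase pattern* $\Omega$ is the union of these walks with the triangles $\{i+j\le r\}$ and $\{i+j\ge m+n-r+2\}$.

The pattern has $r(m+n-r)$ entries, which is the dimension of the set of rank-$r$ matrices. We identify each walk with its word in $D,R$. Disjointness means that, for every $t$, the number of $R$'s among the first $t$ letters of $\omega_k$ is non-increasing in $k$.

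Prolong $\omega_k$ vertically at both ends to a walk $\bar\omega_k$ from $(1,r+1-k)$ to $(m,n+1-k)$. The walks $\bar\omega_k$ partition $\Omega$. Conversely, any $r$ disjoint monotone walks with these endpoints arise in this way, because disjointness forces the first $k-1$ and the last $r-k$ steps of the $k$-th walk to be vertical.

Let $\mu_k(p)$ and $\lambda_k(p)$ be the first and last columns of $\bar\omega_k$ in row $p$. Both are non-decreasing in $p$, and $\lambda_{k+1}(p)<\mu_k(p)$.

**Definition 2 (facing pair).** A *$DR$ turn* is a point that some $\omega_k$ enters by $D$ and leaves by $R$. An *$RD$ turn* is defined likewise. A $DR$ turn $(i,j)$ and an $RD$ turn $(i',j')$ form a *facing pair* if $i<i'$ and $j>j'$. The pair is *open* if the rectangle $Q=[i,i']\times[j',j]$ contains no other turn.

If the two turns lie on $\omega_k$ and $\omega_l$ respectively, then $k<l$. These two walks meet $Q$ only at the two turns, and any other walk $\omega_c$ meeting $Q$ has $k<c<l$. In particular, a facing pair on consecutive walks is open. Transposition and rotation by a half-turn preserve staircase patterns, facing pairs and openness.

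**Condition 1 (general position).** No row or column contains turns of two different walks.

**Theorem 1.** *Let $\Omega$ be a staircase pattern with $r$ walks.*

*(a) If $\Omega$ has no facing pair, then every rank-$r$ matrix whose $r\times r$ minors are all nonzero has a unique completion, which can be computed one minor at a time.*

*(b) If $\Omega$ has an open facing pair, then every matrix in some nonempty open set of real rank-$r$ matrices has at least two completions.*

*(c) If $r=2$ or Condition 1 holds, then $\Omega$ is uniquely completable if and only if it has no facing pair.*

Parts (a) and (b) are proved in Sections 2.1.2 and 2.1.4. For (c), it remains to find an open pair whenever a facing pair exists. When $r=2$, every facing pair is open. Under Condition 1, take a facing pair with minimal rectangle. Any other turn in that rectangle would be interior to it, and would form a smaller facing pair with one of the two corners. So this pair is open.

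#### 2.1.2 Sums-of-squares

Let $\mathcal I_t$ be the span of the polynomials $hg$ of degree at most $t$, where $h$ is arbitrary and $g$ is an $(r+1)\times(r+1)$ minor of $X$ or one of the forms $X_e-(X_0)_e$ with $e\in\Omega$. In [1], stable recovery is deduced by the method of [2] from the membership of every $X_{ij}-(X_0)_{ij}$ in $\mathcal I_t$. We prove this membership for all patterns without facing pairs.

Call a row *free* if no $\omega_k$ has a horizontal step in it. Call a column *free* if no $\omega_k$ has a vertical step in it. A free row meets each $\bar\omega_k$ once, so it has exactly $r$ observed entries. By transposition, so does a free column.

**Lemma 1.** *Let $m,n>r$, and suppose that $\Omega$ has no facing pair. Then $\Omega$ has a free row or column. Deleting any free row or column leaves a staircase pattern with no facing pair and no additional turns.*

*Proof.* Let $\omega_1,\dots,\omega_s$ be the walks that start with $R$. Suppose that neither row $s+1$ nor column $r+1-s$ is free. A horizontal step in row $s+1$ must belong to some $\omega_k$ with $k\le s$. That walk has a $DR$ turn $(s+1,j)$ with $j\ge r+2-k>r+1-s$. Symmetrically, some $\omega_l$ with $l>s$ has an $RD$ turn $(i',r+1-s)$ with $i'>s+1$. These turns face each other, a contradiction.

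Deleting a free row from the $\bar\omega_k$ leaves disjoint monotone walks with the required endpoints, hence a staircase pattern. Each turn of the new $\omega_k$ comes from a turn of the same kind of the old $\bar\omega_k$. That turn is not an endpoint of the old $\omega_k$, since the deletion moves no point farther from the top or bottom row. The order of the remaining rows and columns is unchanged, so no facing pair is created. Columns are handled by transposition. ∎

**Proposition 1.** *Suppose that $\Omega$ has $\kappa$ turns and no facing pair, and that all $r\times r$ minors of $X_0$ are nonzero. Then $X_{ij}-(X_0)_{ij}\in\mathcal I_{2r\kappa+1}$ for all $i,j$.*

*Proof.* Apply Lemma 1 until $m=r$ or $n=r$, at which point every remaining entry is observed. Delete all free rows in a first round, all free columns in a second round, and one row or column in each later round. If the process has not ended after two rounds, at most $\kappa$ rows and $\kappa$ columns remain, because a row or column that is not free contains a turn. So there are at most $2\kappa$ rounds.

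Now undo the rounds. A restored row has $r$ observed entries in the columns present. Any other entry $X_e$ of that row lies in an $(r+1)\times(r+1)$ minor whose other entries are observed or already treated. The same holds for columns. Expanding this minor around $X_0$ gives
$$\det=\gamma\,\big(X_e-(X_0)_e\big)+\sum_{f\ne e}\big(X_f-(X_0)_f\big)h_f,\qquad \deg h_f\le r,$$
where $\pm\gamma$ is an $r\times r$ minor of $X_0$. Hence each round raises the required degree by at most $r$. ∎

This proves Theorem 1(a).

#### 2.1.3 Rank 2 case and a degeneration lemma

The smallest pattern with a facing pair has the words $RDRD$ and $DRDR$. Marking the points of $\bar\omega_c$ by $c$, it is
$$\begin{pmatrix}2&1&1&\cdot\\ 2&\cdot&1&1\\ 2&2&\cdot&1\\ \cdot&2&2&1\end{pmatrix}.\tag{1}$$
It is known not to be uniquely completable (see [3]). The following explanation is the one that generalizes.

Write $X=X^1+X^2$ with both terms of rank one. After rescaling the rows and columns of $X^2$, the term $X^c$ dominates on $\bar\omega_c$, except at $(2,3)$ and $(4,2)$, where the two terms are comparable. Put $s=X^1_{23}$ and $s'=X^2_{42}$, and set the other entries of $X^c$ on $\bar\omega_c$ equal to $1$. Then $X^1_{42}=s$ and $X^2_{23}=1/s'$. Observing $0$ at the two exceptional positions gives $s+1/s'=s'+s=0$, which has two solutions.

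We now make this precise for any $r$. The walk $\bar\omega_c$ meets the columns $K_c=[r+1-c,\,n+1-c]$. As a bipartite graph, it is a spanning tree on the rows $[m]$ and the columns $K_c$. For $z\in(\mathbb R\setminus\{0\})^\Omega$, let $X^c(z)$ be the rank-one matrix that agrees with $z$ on $\bar\omega_c$ and vanishes outside the columns $K_c$. For $q\in K_c$,
$$X^c(z)_{pq}=\prod_e z_e^{\pm1}.\tag{2}$$
The product runs over the tree path from row $p$ to column $q$. The exponent is $+1$ on edges traversed from a row to a column, and $-1$ on the others.

**Definition 3 (ties).** Sets $T_c\subset\bar\omega_c\cup\bar\omega_{c+1}$, for $1\le c<r$, form a *system of ties* if there are real functions $\phi_c,\psi_c$ such that $\delta_c(p,q)=\psi_c(q)-\phi_c(p)$ is

- zero on $T_c$,
- positive on the rest of $\bar\omega_1\cup\dots\cup\bar\omega_c$,
- negative on the rest of $\bar\omega_{c+1}\cup\dots\cup\bar\omega_r$.

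With $T_0=T_r=\emptyset$, the *limit map* $F$ is given by
$$F(z)_e=z_e+\mathbf 1_{e\in T_c}\,X^{c+1}(z)_e+\mathbf 1_{e\in T_{c-1}}\,X^{c-1}(z)_e\qquad(e\in\bar\omega_c).$$

**Lemma 2.** *Suppose that an equation $F(z)=y$ has $N$ real solutions at which the Jacobian of $F$ is invertible. Then every matrix in some nonempty open set of real rank-$r$ matrices has at least $N$ completions.*

*Proof.* Put $w_c=\delta_1+\dots+\delta_{c-1}$. For $\varepsilon>0$ define
$$X_\varepsilon(z)_{pq}=\sum_{c=1}^r\varepsilon^{w_c(p,q)}X^c(z)_{pq}.$$
Each summand has rank one, because $w_c$ is a function of $p$ plus a function of $q$.

At $e\in\bar\omega_c$, the smallest exponent is $w_c(e)$. It is shared only with $w_{c+1}(e)$ when $e\in T_c$, and with $w_{c-1}(e)$ when $e\in T_{c-1}$. So the maps $F_\varepsilon(z)_e=\varepsilon^{-w_c(e)}X_\varepsilon(z)_e$ converge to $F$ as $\varepsilon\to0$, together with their derivatives, uniformly on compact sets.

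Fix a small $\varepsilon$. By the inverse function theorem, $F_\varepsilon(z)=y'$ has $N$ distinct solutions for every $y'$ near $y$. The corresponding matrices $X_\varepsilon(z)$ agree on $\Omega$. Matrices of rank below $r$ form a set of dimension less than $|\Omega|$. Hence, for $y'$ in a smaller open set, all $N$ matrices have rank $r$.

It remains to show that they are distinct. Write the $c$-th summand as $u_cv_c^\top$, where $v_c$ has support exactly $K_c$. The $v_c$ span the row space. Since the $K_c$ are distinct translates of one interval, the only vectors of the row space supported in $K_c$ are the multiples of $v_c$. So $X_\varepsilon(z)$ determines its summands, and hence $z$.

We have found an open set of data with $N$ completions of rank $r$. Its preimage is the required set of matrices. ∎

#### 2.1.4 General case

Fix an open facing pair $(i,j)\in\omega_k$, $(i',j')\in\omega_l$, with rectangle $Q$.

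**Lemma 3.** *After transposing if necessary, there are rows $i<\rho_{k+1}<\dots<\rho_{l-1}<i'$ such that, for $k<c<l$, the walk $\omega_c$ contains the segment from $(\rho_c,j'-1)$ to $(\rho_c,j+1)$.*

*Proof.* We first show that no walk starts in $Q$. Suppose that $\omega_c$ does. By transposition we may assume that it starts with $R$. Then $k<i\le c$, so $\omega_i$ also starts with $R$. It starts at $(i,r+1-i)$, and $j'\le r+1-i<j$. It must therefore turn in $Q$ before reaching $(i,j)$, contrary to openness. By the half-turn symmetry, no walk ends in $Q$.

Let $k<c<l$. The walk $\bar\omega_c$ lies left of $(i,j)$ in row $i$ and right of $(i',j')$ in row $i'$, so it meets $Q$. The walk $\omega_c$ starts above row $i'$ and ends below row $i$. If one of its prolongations met $Q$, an endpoint would therefore lie in $Q$. Hence $\omega_c$ itself meets $Q$.

Having no turn or endpoint there, it crosses $Q$ in a straight line and continues beyond it on both sides. A horizontal crossing and a vertical crossing would intersect, so all crossings have the same direction. ∎

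*Proof of Theorem 1(b).* We reproduce the cycle of equations found in (1). It will run down column $j$ and back up column $j'$, through the intermediate walks.

**Step 1: the tied entries.** The walk $\omega_{k+1}$ meets column $j'-1$, and $\omega_{l-1}$ meets column $j+1$. This also holds when $l=k+1$. Hence $[j',j]\subset K_c$ for $k\le c\le l$.

Put $\rho_k=i$, and let $\rho_l>i'$ be the last row of $\bar\omega_l$ in column $j'$. Define the following points of $\bar\omega_c$:
$$e_c=(\rho_c,j)\quad(k\le c<l),\qquad f_c=(\rho_c,j')\quad(k<c\le l).$$
Let $q^*=\mu_{l-1}(i')$, and note that $q^*>j$. There are two cases.

- *Case 1: $\lambda_l(\rho_l)<q^*$.* Put $T_c=\{e_c,f_{c+1}\}$ for $k\le c<l$.
- *Case 2: $\lambda_l(\rho_l)\ge q^*$.* Let $P=\{p\ge i':\mu_{l-1}(p)=q^*\}$. Since $\mu_{l-1}(\rho_l)>\lambda_l(\rho_l)\ge q^*$, we have $i'\in P\subset[i',\rho_l-1]$. For $p\in P$ put $g_p=(p,j')\in\bar\omega_l$ and $h_p=(p,q^*)\in\bar\omega_{l-1}$. Take $T_k,\dots,T_{l-2}$ as in Case 1, and $T_{l-1}=\{e_{l-1}\}\cup\{g_p,h_p:p\in P\}$.

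All other sets $T_c$ are empty.

**Step 2: these sets form a system of ties.** Fix $c$. Call the points of $\bar\omega_1,\dots,\bar\omega_c$ *upper*, and the other points of $\Omega$ *lower*. The choice
$$\psi(q)=q,\qquad \phi(p)=\mu_c(p)-\tfrac12$$
makes $\delta_c$ positive on upper points and negative on lower points. This handles the empty $T_c$. For $k\le c<l$, make the changes
$$\psi(j)=\phi(\rho_c)=\mu_c(\rho_c)-\tfrac13,\tag{3}$$
$$\psi(j')=\phi(\rho_{c+1})=\lambda_{c+1}(\rho_{c+1})+\tfrac13.\tag{4}$$
In Case 2 with $c=l-1$, replace (4) by
$$\psi(j')=\phi(p)=q^*\qquad(p\in P).\tag{5}$$

These changes lower $\psi(j)$ and raise $\psi(j')$. The upper points of column $j$ lie in rows $p\le\rho_c$. The lower points of column $j'$ lie in rows $p\ge p_0$, where $p_0=\rho_{c+1}$ if $c<l-1$ and $p_0=i'$ if $c=l-1$. In both cases $p_0>\rho_c$.

In a row $p$ where $\phi$ is unchanged, only these two kinds of points could lose their sign.

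- For an upper point of column $j$, we have $\phi(p)\le\mu_c(\rho_c)-\frac12<\psi(j)$.
- For a lower point of column $j'$ under (4), we have $\lambda_{c+1}(\rho_{c+1})<\mu_c(p_0)\le\mu_c(p)$. When $c=l-1$, the first inequality is the hypothesis of Case 1. Hence $\psi(j')<\phi(p)$.
- For a lower point of column $j'$ under (5), we have $p\notin P$. So $\mu_c(p)>q^*$, and again $\psi(j')<\phi(p)$.

Now consider the rows where $\phi$ is changed. Row $\rho_c$ has no lower point in column $j'$. Its lower points therefore have $\psi\le\mu_c(\rho_c)-1$, while its upper points other than $e_c$ have $\psi\ge\mu_c(\rho_c)$.

In any other changed row $p$, the upper points lie in columns $q>j$, so they have $\psi(q)=q\ge\mu_c(p)$. The lower points outside column $j'$ have $\psi\le\lambda_{c+1}(p)$. Comparing with (3)–(5), all signs are as required, and the zeros of $\delta_c$ on $\Omega$ are exactly $T_c$.

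**Step 3: the limit system.** Set $y_e=1$ at every untied entry. This forces $z_e=1$ there, so only tied edges contribute to (2). For uniform notation, put $f_k=e_k$.

For $k<c<l$, the columns $j$ and $j'$ are leaves of the tree $\bar\omega_c$, attached by $e_c$ and $f_c$. In $\bar\omega_k$, the edge $e_k$ separates the rows $p\ge i$ from the columns $q\le j$. The edges $h_p$ lie below row $\rho_{l-1}$. So (2) gives
$$X^{c+1}(z)_{e_c}=z_{e_{c+1}},\qquad X^c(z)_{f_{c+1}}=z_{f_c}\qquad(k\le c\le l-2).$$
Set $y=0$ at these entries. The equations become $z_{e_c}+z_{e_{c+1}}=0$ and $z_{f_c}+z_{f_{c+1}}=0$. They leave one free parameter
$$t=z_{e_{l-1}}=z_{f_{l-1}},$$
and all the variables in them equal $\pm t$.

In $\bar\omega_l$, the path from row $\rho_{l-1}$ to column $j$ passes successively through row $i'$, column $j'$ and row $\rho_l$.

*Case 1.* By (2), $X^l(z)_{e_{l-1}}=1/z_{f_l}$ and $X^{l-1}(z)_{f_l}=t$. With $y=0$ at both entries, the remaining equations are
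$$t+1/z_{f_l}=0,\qquad z_{f_l}+t=0.$$
They reduce to $t^2=1$.

*Case 2.* By (2), $X^l(z)_{e_{l-1}}=z_{g_{i'}}$, $X^l(z)_{h_p}=z_{g_p}$ and $X^{l-1}(z)_{g_p}=t\,z_{h_p}$. Choose $y$ so that the remaining equations are
$$t+z_{g_{i'}}=0,\qquad z_{h_p}+z_{g_p}=1,\qquad z_{g_p}+t\,z_{h_p}=4\qquad(p\in P).$$
The first equation and the two with $p=i'$ reduce to $t^2=4$. For each other $p$, the two equations are linear in $z_{g_p},z_{h_p}$, with determinant $\pm(1-t)\ne0$. The solution is $z_{g_p}=-t$ and $z_{h_p}=1+t$.

In both cases, invertible linear eliminations leave one equation in $t$ with two simple real roots. All coordinates of $z$ are nonzero at these roots. Lemma 2 therefore applies with $N=2$. ∎

A condition on consecutive walks alone cannot capture this obstruction. For $r\ge3$, take
$$\omega_1=RDR^{r-1}D,\qquad \omega_2=\dots=\omega_{r-1}=DR^rD,\qquad \omega_r=DR^{r-1}DR.$$
This $(r+2)\times2r$ pattern is in general position. Its only facing pair is $(2,r+1)\in\omega_1$, $(r+1,r)\in\omega_r$, and it is not uniquely completable.

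#### 2.1.5 Counting patterns and completions

General position is not assumed in this section.

**Proposition 2.** *Fix $r\ge2$. The fraction of the $n\times n$ staircase patterns that are uniquely completable is*
$$O\big(n^{r^2/2}\,(9/16)^{\lfloor r/2\rfloor n}\big).$$

*Proof.* First let $r=2$. Let $A_L$ count the patterns without facing pairs whose words have length $L$. Let $P_L$ count those among them in which $\omega_1$ starts with $R$ and $\omega_2$ starts with $D$.

The class is closed under deleting free rows and columns, by Lemma 1. It is also closed under inserting them, by Theorem 1(c), since insertion preserves unique completability. Removing a common first letter thus gives $A_L=2A_{L-1}+P_L$.

In a pattern counted by $P_L$, row 2 or column 2 is free, by the proof of Lemma 1. Deleting a free row 2 is a bijection onto the patterns of length $L-1$ in the class whose first walk starts with $R$. There are $A_{L-2}+P_{L-1}$ of these, and columns are symmetric. When both are free, deleting both is a bijection onto the $A_{L-2}$ patterns of length $L-2$. Hence $P_L=2P_{L-1}+A_{L-2}$. With $A_0=1$ and $P_1=0$, we get $A_L=(3^L+1)/2$.

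For general $r$, put $a=n-r$ and $L=2a$. By Theorem 1(b), a uniquely completable pattern has no facing pair on $\omega_{2h-1},\omega_{2h}$ for any $h$. So there are at most $2^{rL}(3/4)^{L\lfloor r/2\rfloor}$ such patterns. The set of all patterns is in bijection with the plane partitions in an $a\times a\times r$ box. By MacMahon's formula [13], their number is
$$\prod_{c=0}^{r-1}\frac{c!\,(2a+c)!}{(a+c)!^2}=\Theta\big(2^{rL}n^{-r^2/2}\big).\qquad∎$$

**Proposition 3.** *Let $r\ge2$ and $n\ge2r$. There is an $n\times n$ staircase pattern on which every matrix in a nonempty open set of real rank-$r$ matrices has at least $2^{\lfloor r/2\rfloor(n-2r)/3}$ completions.*

*Proof.* For $h=\lfloor r/2\rfloor-1,\dots,0$, take the two consecutive walks
$$R^{2h}(RD)^sD^{2h},\qquad R^{2h}(DR)^sD^{2h},\qquad s=n-r-2h.$$
If $r$ is odd, add $D^{n-r}R^{n-r}$ as the last walk. These walks are disjoint, by the criterion on words.

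Fix $h$, and shift coordinates so that the two periodic parts start at $(1,2)$ and $(2,1)$. For $2\le x\le s$, the turns $(x,x+1)$ and $(x+1,x)$ form an open facing pair, which falls under Case 1. Its tied entries are $(x,x+1)$ and $(x+2,x)$. The changes (3) and (4) read
$$\psi(x+1)=\phi(x)=x+\tfrac23,\qquad \psi(x)=\phi(x+2)=x+\tfrac43.$$

Make these changes simultaneously for all $x\in\{2,5,8,\dots\}$ with $x\le s$. The only new points to check have their row changed by some $x$ and their column changed by some $x'\ne x$. Such a point is upper if $x'>x$ and lower if $x'<x$, and $\psi-\phi$ has the matching sign.

For each $x$, the two tree paths of Step 3 lie in rows $x-1,\dots,x+2$ of the upper walk and rows $x,\dots,x+2$ of the lower walk. They contain no tied entry belonging to another $x'$. Different values of $h$ involve different walks. So the limit system splits into at least $\lfloor r/2\rfloor(n-2r)/3$ independent systems, each with two nondegenerate real solutions. Apply Lemma 2. ∎

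For $n\ge3r$, the exponent is optimal up to an absolute constant. Write $X=UV^\top$ with the top block of $U$ equal to the identity. Bézout's theorem then bounds the number of completions of generic data by $2^{r(2n-r)}$.

#### 2.1.6 Outside general position

Theorem 1 does not decide the patterns that have facing pairs but no open one. Both outcomes occur among them.

*A pattern that is not uniquely completable.* Take $r=4$ and the words $RDRD$, $DRRD$, $DRRD$, $DRDR$. None of the three facing pairs is open. The missing entries are $(1,6),(2,4),(5,3),(6,1)$. The Schur complement with respect to rows $3,4$ and columns $2,5$ reduces the problem to (1), up to permutations of the rows and columns.

*A pattern that is uniquely completable.* Take $r=5$ and the words $RDRRD$, $RDRRD$, $RDRDR$, $DRRDR$, $DRRDR$. The turns $(4,4)$ and $(6,3)$ face each other. The matrix is $7\times8$, with missing entries
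$$(1,7),\ (1,8),\quad (4,3),\ (4,6),\quad (7,1),\ (7,2).$$

Let $X_0$ be generic, and let $W$ be the span of its four observed rows. In any completion, rows $1,4,7$ are nonzero modulo $W$, and each spans the same line $\ell\subset\mathbb R^8/W$. Each of these rows confines $\ell$ to the span of the true row and two coordinate vectors. Modulo the true line, the three spans become the planes spanned by three disjoint pairs of columns of a generic $3\times8$ matrix. Such planes meet only in $0$. So $\ell$ is the true line, and the six observed entries of each row determine it.

Every $6\times6$ submatrix contains at least two missing entries. Thus, without Condition 1, a staircase pattern can be uniquely completable even though propagation through minors cannot start.

## 3 Connections with existing work

### 3.1 Random sampling and incoherence

Convex relaxations recover incoherent matrices from random samples [7], and from expander patterns under stronger incoherence assumptions [8]. These results use more observations than the dimension $r(m+n-r)$, which staircase patterns attain exactly. The failure in Theorem 1(b) is a failure of identifiability on an open set. No relaxation can repair it, at any level of the sum-of-squares hierarchy.

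### 3.2 Deterministic and algebraic constructions

The closest works are [1] and [3]. The degree count in Proposition 1 follows the propagation argument of [1], and completion through minors is studied in [4]. The walks of [1] share a corner, and their overlap is compensated by auxiliary walks. We use the two corner triangles instead, and we do not treat the non-monotone circuits that [1] allows in rank two. For our patterns in general position, Theorem 1 gives a necessary and sufficient condition on pairs of walks. It shows that the propagation used in [1] succeeds whenever any method can.

Families of disjoint staircases come from the Gröbner degeneration of determinantal ideals [9]. Nicklasson and Tsakiris prove that they are bases of the determinantal matroid [3, Theorem 7.1], and that the ladders among them are uniquely completable [3, Proposition 7.5]. They also give $4\times4$ examples in rank two of a uniquely completable base that is not a ladder, and of a base that is not uniquely completable. Theorem 1 settles their question on uniqueness in general position, and Proposition 3 bears on their question about the degree of the projection.

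The stress tests of [4, 5] do not certify any of these patterns with missing entries, because a base carries no generic stress. The uniqueness condition of [6] also requires observations beyond the minimum.

The idea of letting each rank-one term dominate on its own region comes from the study of secant varieties by Sturmfels and Sullivant [10] and by Draisma [11]. Lifting real solutions from a limit system is the principle of Viro's method [12]. The ingredient added here is the cycle of ties produced by a facing pair, which yields a second completion.

## References

[1] A. Cosse, *Infinite families of graphs and stable completion of arbitrary matrices, Part I*, arXiv:2512.24468.

[2] A. Cosse and L. Demanet, *Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation*, Found. Comput. Math. 21 (2021).

[3] L. Nicklasson and M. C. Tsakiris, *The determinantal matroid*, arXiv:2502.18222.

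[4] F. J. Király, L. Theran and R. Tomioka, *The algebraic combinatorial approach for low-rank matrix completion*, J. Mach. Learn. Res. 16 (2015).

[5] A. Singer and M. Cucuringu, *Uniqueness of low-rank matrix completion by rigidity theory*, SIAM J. Matrix Anal. Appl. 31 (2010).

[6] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak, *A characterization of deterministic sampling patterns for low-rank matrix completion*, IEEE J. Sel. Top. Signal Process. 10 (2016).

[7] E. J. Candès and T. Tao, *The power of convex relaxation: near-optimal matrix completion*, IEEE Trans. Inform. Theory 56 (2010).

[8] S. Bhojanapalli and P. Jain, *Universal matrix completion*, ICML (2014).

[9] J. Herzog and N. V. Trung, *Gröbner bases and multiplicity of determinantal and Pfaffian ideals*, Adv. Math. 96 (1992).

[10] B. Sturmfels and S. Sullivant, *Combinatorial secant varieties*, Pure Appl. Math. Q. 2 (2006).

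[11] J. Draisma, *A tropical approach to secant dimensions*, J. Pure Appl. Algebra 212 (2008).

[12] B. Sturmfels, *Viro's theorem for complete intersections*, Ann. Sc. Norm. Super. Pisa Cl. Sci. 21 (1994).

[13] P. A. MacMahon, *Combinatory Analysis*, Vol. II, Cambridge University Press (1916).
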